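# The Minimax Regret of Pacing Ad Campaigns from Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budget management systems use historical data to decide how an advertiser's money should be spread over a campaign. Kumar, Morgenstern and Schrijvers studied this problem for $T$ second-price auctions divided into $E$ stationary episodes, with $n$ samples from each episode. When the dual is smooth and strongly convex, their system loses an $\widetilde O(E/n^{1/3})$ fraction of the optimal utility and a further $\widetilde O(\sqrt{ET})$.

This paper determines the optimal regret in that model. We present three results: 1) an algorithm with regret $O\big(\log T+\frac{T\log E}{nE}\big)$ for $E\ge2$, which needs only local strong convexity; 2) a matching lower bound and, for smooth instances as $E\to\infty$, the exact leading constant; and 3) for distributions that change in every round, a way to place $N$ samples that attains the optimal regret $O(\log T+T/N)$, with no limit on how fast they change.

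## 1 Introduction

An advertiser with a fixed budget must keep deciding how much to save for later. Values and competing bids change over a campaign, so the answer depends on a future that is known only through past data.

Kumar, Morgenstern and Schrijvers [1] analyzed a system that learns a spend rate for each episode and then follows those rates with the pacing algorithm of Balseiro and Gur [2]. Their main theorem says that, with high probability, it earns a $1-\epsilon$ fraction of the hindsight optimum, less $\widetilde O(\sqrt{ET})$. For a budget proportional to $T$, and with the dependence on $E$ made explicit, $\epsilon=\widetilde O(E/n^{1/3})$. For constant prices, $\epsilon=\widetilde O(E/\sqrt n)$.

Later work obtained regret $\widetilde O(\sqrt T)$ [4] and, under regularity assumptions, $O(\log^2T)$ [7]. Both results need a sample from every round. With only $N\ll T$ samples, the best bound we know of is $\widetilde O(T/\sqrt N)$ [6]. This leaves open the question we answer here: *under the assumptions of [1], how much utility must be lost when only a given number of samples is available?*

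### 1.1 Main Contributions

- **Episodic Setting.** Let $\lambda$ be the per-round curvature of the dual, and let $\sigma^2$ bound the variance of one round's spend at the optimal multiplier. For any $\eta\in(0,\frac12]$, our algorithm has regret at most
$$\frac{\sigma^2}{2\lambda(1-\eta)}\Big(\ln T+\frac{T\ln E}{nE}\Big)+O\Big(1+\frac{T}{nE}\Big).$$
In the terms of [1], $\epsilon$ falls to $O(\frac{\log E}{nE})$ and the additive loss falls to $O(\log T)$. These orders hold without smoothness, a price density, or independence between values and prices. The formal statement is Theorem 12.
- **Matching Lower Bound.** The order is optimal for every $E\ge2$, and the constant $\sigma^2/2\lambda$ cannot be lowered (Theorem 4).
- **Arbitrarily Moving Distributions.** If the learner chooses which rounds to sample, $N$ samples give the optimal regret $O(\log T+T/N)$ without any episodes (Theorem 13). Thus $O(1/\epsilon)$ samples in total replace the $\widetilde O(E^4/\epsilon^3)$ used in [1], and $T/\log T$ samples already give logarithmic regret.

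### 1.2 Related Work

**Pacing from Samples.** Improving on Jiang, Li and Zhang [3], Balseiro et al. [4] obtain regret $\widetilde O(\sqrt T)$ from one sample per round. Ghuge, Singla and Wang [5] and Faw, Singla and Wang [6] treat several budgets, and [6] allows samples from a random fraction of the rounds. None of these results assumes curvature. The result of [4] also tolerates shifted sample distributions, which we do not consider.

The closest work is that of Xu et al. [7]. They re-solve the empirical dual of the remaining rounds at every step, and prove regret $O(\log^2T)$ from $T$ samples. They allow several budgets and assume curvature, smoothness and limited variation over time. For one budget, our bound in that regime is $O(\log T)$ with no limit on variation. Our main concern, however, is the regime of far fewer samples than rounds. Feng, Jiang and Wang [8] obtain polylogarithmic regret with finitely many request types, again with one sample per round.

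**Re-solving.** Logarithmic regret for stationary inputs goes back to Lueker [9]; see also [10, 11, 12]. For the uniform multisecretary problem, Bray [12] proves the upper bound $(\ln(T+1)+7)/8$, whose leading constant agrees with ours.

Our algorithm combines sample-based re-solving, as in [7], with updates concentrated near the end of the horizon, as in [13, 14]. Controlling the empirical dual gradient uniformly follows [7, 12]. Using the van Trees inequality to bound regret from below follows Keskin and Zeevi [16].

## 2 Setting and Preliminaries

A bidder with budget $B>0$ takes part in $T$ second-price auctions. In round $t$ she sees a value $v_t\in[0,1]$ and bids. If the bid is at least the unseen price $p_t\ge0$, she pays $p_t$ and gains $v_t-p_t$. Her total payment may never exceed $B$. The pairs $(v_t,p_t)\sim Q_t$ are independent across rounds, but $v_t$ and $p_t$ may be correlated.

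In the *episodic setting*, the rounds form $E$ consecutive episodes of length $\tau=T/E$, and $Q_t$ is constant within each. Before the campaign, the bidder receives $n$ independent samples from each episode.

**Definition 1 (Regret).** Let $\mathrm{ALG}$ be the bidder's total utility, and let
$$\mathrm{OPT}=\max\Big\{\sum_t(v_t-p_t)x_t:\ x\in[0,1]^T,\ \sum_tp_tx_t\le B\Big\}.$$
The regret is $\mathrm{Reg}=\mathbf E[\mathrm{OPT}-\mathrm{ALG}]$. Given the samples, the $(1-\epsilon)$-regret is $(1-\epsilon)\mathbf E[\mathrm{OPT}]-\mathbf E[\mathrm{ALG}\mid\text{samples}]$.

**Definition 2 (Spend Function and Dual).** For $\mu\ge0$, put
$$z(\mu;v,p)=p\,\mathbf 1\{v\ge(1+\mu)p\},\qquad f(\mu;v,p)=(v-(1+\mu)p)^+,$$
and write $z_t,f_t$ for these functions at $(v_t,p_t)$. The spend function is $G_t(\mu)=\mathbf Ez_t(\mu)$. The dual is $\Psi(\mu)=\mu B+\sum_t\mathbf Ef_t(\mu)$, and $\mu^*$ is a minimizer of it.

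The bid $v_t/(1+\mu)$ spends $z_t(\mu)\in[0,1]$ and gains $f_t(\mu)+\mu z_t(\mu)\in[0,1]$. Throughout, we assume that each $G_t$ is continuous, that is, ties have probability zero. Then $\mathbf Ef_t$ is convex with derivative $-G_t$. Hence $\sum_tG_t(\mu^*)\le B$, with equality if $\mu^*>0$.

Weak duality gives $\mathbf E[\mathrm{OPT}]\le\Psi(\mu^*)$. Therefore $\mathrm{Reg}\le\mathbf E\Gamma$, where
$$\Gamma=\Psi(\mu^*)-\mathbf E[\mathrm{ALG}\mid\text{samples}].$$

**Definition 3 (Curved and Smooth Instances).** Fix $\lambda,r>0$ and let $J=[\mu^*-r,\mu^*+r]\cap[0,\infty)$. An instance is *curved* if, for all $t$ and all $\mu\le\mu'$ in $J$,
$$\sum_{s\ge t}\big(G_s(\mu)-G_s(\mu')\big)\ge\lambda(T-t+1)(\mu'-\mu).$$
It is *smooth*, with further parameters $M$ and $\sigma\in(0,\frac12]$, if in addition $\mu^*\ge r$ and every $t$ satisfies $|G_t'|,|G_t''|\le M$ on $J$ and $\mathrm{Var}\,z_t(\mu^*)\le\sigma^2$.

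The analysis in [1] assumes that $\mu^*>0$ and that each episodic dual is strongly convex with three bounded derivatives. Smoothness asks for this only near $\mu^*$, and asks for strong convexity only on average over the remaining rounds.

In our upper bounds, $C$ denotes constants that depend only on $\lambda$, $r$, the algorithm's parameter $\eta$ and, for smooth instances, $M$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

### 2.1 Outline of the Solution

**How Much Historical Data is Needed.** The following theorem, proved in Appendix A, sets our target.

**Theorem 4.** *Suppose $2\sigma+4\sigma^2/\lambda\le1$, $r\le\sigma/(4\lambda)$ and $M\ge2\lambda$, and let $\zeta\in(0,1)$. There are $c,C>0$, depending only on these parameters, such that the following holds for all $n,E\ge1$ and every even multiple $T$ of $E$. With $B=\sigma T$, the worst-case regret of every randomized strategy over smooth episodic instances with a constant price is at least each of*

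$$\text{(a)}\quad c\Big(\ln T+\frac\tau n\ln E\Big)-C,\qquad\qquad\text{(b)}\quad(1-\zeta)\frac{\sigma^2}{2\lambda}\Big(\ln T+\frac\tau n\ln E\Big)-C\Big(1+\frac\tau n\Big).$$

**Why We Estimate the Remaining Spend.** The intuition is as follows. A plan that fixes a rate for each episode makes the bidder reproduce each episode's estimation error, which is of order $n^{-1/2}$. To choose a multiplier, she only needs the total spend over the remaining rounds. With $i$ episodes left, its relative error is of order $(ni)^{-1/2}$. Under curvature the loss per round is quadratic in this error, which suggests a total of $\sum_i\tau/(ni)\approx(\tau/n)\ln E$.

Our solution therefore has two steps:

1. **Approximate the remaining spend** as a function of the multiplier, at geometrically spaced times.
2. **Pace by re-solving** at those times, so that the estimated remaining spend matches the remaining budget.

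### 2.2 Preliminaries

We use two standard tools.

**Lemma 5 (Maximal Inequality).** *Let $(c_j,\xi_j)$ be finitely many independent pairs with $c_j$ bounded, and let $g_j(\mu)=c_j\mathbf 1\{\mu\le\xi_j\}$. For $q\ge2$,*
$$\Big\|\sup_\mu\Big|\sum_j(g_j(\mu)-\mathbf Eg_j(\mu))\Big|\Big\|_q\le4\sqrt q\,\Big\|\Big(\sum_jc_j^2\Big)^{1/2}\Big\|_q.$$

*Proof.* By symmetrization, the left side is at most $2\|\sup_\mu|\sum_j\varepsilon_jg_j(\mu)|\|_q$, where the $\varepsilon_j$ are independent uniform signs. Condition on the pairs and sort them by decreasing $\xi_j$. Each sum is then a partial sum of $\sum_j\varepsilon_jc_j$. Doob's inequality bounds the $L^q$ norm of the largest partial sum by twice that of the full sum. Khintchine's inequality bounds the latter by $(q\sum_jc_j^2)^{1/2}$. ∎

**Lemma 6 (van Trees Inequality [15]).** *Let $\theta$ have density $b^{-1}\cos^2(\pi\theta/2b)$ on $[-b,b]$. Given $\theta$, draw $m$ independent observations from a positive density on $[0,1]$ that is jointly smooth in $\theta$ and the observation, with Fisher information at most $I$. Then the expected posterior variance of $\theta$ is at least $1/(mI+\pi^2/b^2)$.*

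## 3 Approximating the Remaining Spend

Fix $\eta\in(0,\frac12]$. Set $K_0=T$ and $K_{k+1}=\lfloor(1-\eta)K_k\rfloor$, ending with $K_L=1$ and $K_{L+1}=0$. *Phase $k$* starts when $K_k$ rounds remain and ends when $K_{k+1}$ remain. We have
$$K_k/3\le K_{k+1}\le(1-\eta)K_k\quad(k<L),\qquad L\le\eta^{-1}\ln T.\tag{1}$$

The *remaining spend function* is $R_k=\sum_{t>T-K_k}G_t$. Let $a_e(K)$ be the number of rounds of episode $e$ among the last $K$ rounds.

> **Algorithm 1: ApproxRemainingSpend**
>
> **Input:** samples $(v_{e,i},p_{e,i})$ for $e\le E$ and $i\le n$.
>
> **Return**, for $k=0,\dots,L+1$, the function $\displaystyle\widehat R_k(\mu)=\sum_e\frac{a_e(K_k)}n\sum_iz(\mu;v_{e,i},p_{e,i})$.

Two errors matter, one from the samples and one from the campaign itself:
$$X_k=\widehat R_k-R_k,\qquad Y_k=\sum_{t\in\text{phase }k}(z_t-G_t).$$
Let $\bar X_k=\sup_{\mu\ge0}|X_k(\mu)|$, and define $\bar Y_k$ in the same way. The sum of the squared sample weights in $\widehat R_k$ is $W(K_k)$, where
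$$W(K)=\frac1n\sum_ea_e(K)^2\le\frac{K\min(K,\tau)}n.\tag{2}$$
Write $\mathrm{osc}_xX$ for the supremum minus the infimum of $X$ on $[\mu^*-x,\mu^*+x]$.

**Lemma 7.** *For $q\ge2$, we have $\|\bar X_k\|_q\le4\sqrt{qW(K_k)}$ and $\|\bar Y_k\|_q\le4\sqrt{qK_k}$. On a smooth instance, for $0<x\le r$,*
$$\|\mathrm{osc}_xX_k\|_2\le C\sqrt{xW(K_k)},\qquad\|\mathrm{osc}_xY_k\|_2\le C\sqrt{xK_k}.$$

*Proof.* Let $\xi=v/p-1$, with $\xi=0$ if $p=0$. Then $z(\mu)=z(0)\mathbf 1\{\mu\le\xi\}$ and $z(0)\le1$, so Lemma 5 gives the first two bounds.

For $|\mu-\mu^*|\le x$,
$$z(\mu)-z(\mu^*+x)=c\,\mathbf 1\{\mu\le\xi\},\qquad\text{where }c=z(\mu^*-x)-z(\mu^*+x)\in[0,1].$$
Smoothness gives $\mathbf Ec^2\le\mathbf Ec\le2Mx$. Lemma 5 with $q=2$ now gives the other two bounds. ∎

## 4 Pacing using the Approximate Remaining Spend

The pacing algorithm needs none of the parameters $\lambda,r,M,\sigma$. Its only feedback is the remaining budget.

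> **Algorithm 2: GeometricPacing**
>
> **For** $k=0,\dots,L$:
> 1. Let $B_k$ be the remaining budget, and set $\mu_k=\inf\{\mu\ge0:\widehat R_k(\mu)\le B_k\}$.
> 2. In each round $t$ of phase $k$, bid the smaller of $v_t/(1+\mu_k)$ and the budget then remaining.

The algorithm respects the budget and never has negative utility in a round. Let $B_{L+1}$ be the final budget and put $\mu_{L+1}=0$.

Lemmas 8–10 do not use episodes. They hold whenever the $\widehat R_k$ are computed from the samples, are nonincreasing, vanish for large $\mu$, and satisfy $\widehat R_{L+1}=0$.

The definition of $\mu_k$ and the continuity of $R_k$ give, in terms of one-sided limits,
$$B_k-R_k(\mu_k)\ge X_k(\mu_k+),\qquad\text{and}\qquad B_k-R_k(\mu_k)\le X_k(\mu_k-)\ \text{ if }\mu_k>0.\tag{3}$$

Let $Z_k$ and $U_k$ be the spend and utility that the uncapped bids $v_t/(1+\mu_k)$ would produce in phase $k$. Call the phase *funded* if $Z_k\le B_k$. In a funded phase the cap changes no outcome, so the bidder gains $U_k$ and $B_{k+1}=B_k-Z_k$. Define
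$$\begin{aligned}
\Psi_k(\mu)&=\mu B_k+\sum_{t>T-K_k}(\mathbf Ef_t)(\mu),&\ell_k&=\Psi_{k+1}(\mu_k)-\Psi_{k+1}(\mu_{k+1}),\\
m_k&=\sum_{t\in\text{phase }k}(\mathbf Ef_t-f_t)(\mu_k),&A_k&=\bar X_k+\bar X_{k+1}+\bar Y_k.
\end{aligned}$$
Here $|m_k|\le K_k$, and $m_k$ has mean zero given the samples and the earlier phases. Finally, put
$$\alpha_k=B_k-Z_k-R_{k+1}(\mu_k)=B_k-R_k(\mu_k)-Y_k(\mu_k).$$
By (3),
$$\alpha_k\ge-(\bar X_k+\bar Y_k),\qquad\text{and}\qquad\alpha_k\le\bar X_k+\bar Y_k\ \text{ if }\mu_k>0.\tag{4}$$

**Lemma 8.** *We have $|R_0(\mu_0)-R_0(\mu^*)|\le A_0$. If phase $k$ is funded, then*

1. $\Psi_k(\mu_k)-\Psi_{k+1}(\mu_{k+1})=U_k+m_k+\ell_k$;
2. $|R_{k+1}(\mu_{k+1})-R_{k+1}(\mu_k)|\le A_k$;
3. $\ell_k\le A_k|\mu_{k+1}-\mu_k|$.

*Proof.* If $\mu_0>\mu^*$, then (3) gives $R_0(\mu_0)\ge B-\bar X_0\ge R_0(\mu^*)-\bar X_0$. If $\mu_0<\mu^*$, then $R_0(\mu^*)=B\ge R_0(\mu_0)-\bar X_0$. The first claim follows because $R_0$ is nonincreasing.

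Part 1 follows by substituting $U_k=\mu_kZ_k+\sum_{t\in\text{phase }k}f_t(\mu_k)$ and $B_{k+1}=B_k-Z_k$.

For the rest, let $\beta_k=B_{k+1}-R_{k+1}(\mu_{k+1})$. Then $\alpha_k=\Psi_{k+1}'(\mu_k)$ and $\beta_k=\Psi_{k+1}'(\mu_{k+1})$. The quantity in part 2 is $|\alpha_k-\beta_k|$, and convexity gives $\ell_k\le\alpha_k(\mu_k-\mu_{k+1})$. By (3) and (4):

- if $\mu_{k+1}>\mu_k$, then $-(\bar X_k+\bar Y_k)\le\alpha_k\le\beta_k\le\bar X_{k+1}$;
- if $\mu_{k+1}<\mu_k$, then $-\bar X_{k+1}\le\beta_k\le\alpha_k\le\bar X_k+\bar Y_k$.

Parts 2 and 3 follow in both cases, and they are trivial if $\mu_{k+1}=\mu_k$. ∎

Next we show that the multiplier stays near $\mu^*$ until the accumulated error becomes large. Let
$$s_k=\frac4\lambda\sum_{l\le k}\frac{A_l}{K_l}.$$
Given deterministic radii $r_k\in(0,r]$, let $\nu$ be the first $k<L$ with $s_k>r_k/2$. Put $\nu=L$ if there is none.

**Lemma 9.** *On a curved instance, every phase $k<\nu$ is funded and satisfies*
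$$|\mu_k-\mu^*|,\ |\mu_{k+1}-\mu^*|\le\frac{r_k}2,\qquad\ell_k\le\frac{3A_k^2}{\lambda K_k}.$$
*Moreover, $\Gamma\le\mathbf E\big[\sum_{k<\nu}\ell_k+3K_\nu\mid\text{samples}\big]$.*

*Proof.* If $|\mu-\mu^*|\le r/2$ and $\mu,\mu'\ge0$, then curvature and monotonicity give
$$|R_k(\mu)-R_k(\mu')|\ge\lambda K_k\min\{|\mu-\mu'|,r/2\},\qquad R_k(\mu)\ge\lambda K_kr/2.\tag{5}$$
For $k<\nu$, the bound $s_k\le r/2$ and (1) give
$$A_k\le\lambda K_kr/8<\lambda K_{k+1}r/2.\tag{6}$$

Suppose $\nu\ge1$. Lemma 8, (5) and (6) yield $|\mu_0-\mu^*|\le A_0/(\lambda K_0)$.

Now let $k<\nu$, and assume inductively that $|\mu_k-\mu^*|\le r/2$. By (4)–(6), $B_k-Z_k=\alpha_k+R_{k+1}(\mu_k)>0$, so the phase is funded. Part 2 of Lemma 8, with (5) and (6), gives
$$|\mu_{k+1}-\mu_k|\le\frac{A_k}{\lambda K_{k+1}}\le\frac{3A_k}{\lambda K_k}.$$
Adding up these steps puts $\mu_k$ and $\mu_{k+1}$ within $s_k\le r_k/2$ of $\mu^*$, which completes the induction. Part 3 of Lemma 8 gives the bound on $\ell_k$.

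By (5) and (6), $\bar X_\nu\le A_{\nu-1}\le R_\nu(\mu_\nu)$. So (3) gives $\mu_\nu B_\nu\le2\mu_\nu R_\nu(\mu_\nu)$. Since $f_t+\mu z_t\le1$, it follows that $\Psi_\nu(\mu_\nu)\le2K_\nu$. Telescoping part 1 of Lemma 8 and using $\Psi(\mu^*)\le\Psi_0(\mu_0)$, we get
$$\Psi(\mu^*)-\mathrm{ALG}\le\sum_{k<\nu}(m_k+\ell_k)+2K_\nu\le\sum_{k\le\nu}m_k+\sum_{k<\nu}\ell_k+3K_\nu.$$
This also holds when $\nu=0$, because $\Psi(\mu^*)\le\Psi(0)\le T$.

The event $\{k\le\nu\}$ is determined by the samples and the phases before $k$. Hence $\sum_{k\le\nu}m_k$ has mean zero given the samples. ∎

**Lemma 10.** *On a curved instance, $\Gamma\le C\big(\ln(2T)+\sum_{k\le L}\bar X_k^2/K_k\big)$.*

*Proof.* Take $r_k=r$ and let $S=\sum_{k\le L}A_k^2/K_k$. If $\nu<L$, then Cauchy–Schwarz and (1) give
$$\Big(\frac{\lambda r}8\Big)^2<\Big(\sum_{l\le\nu}\frac{A_l}{K_l}\Big)^2\le S\sum_{l\le\nu}\frac1{K_l}\le\frac S{\eta K_\nu}.$$
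So $K_\nu\le1+CS$ in all cases, and Lemma 9 gives $\Gamma\le3+C\,\mathbf E[S\mid\text{samples}]$. To finish, use $A_k^2\le3(\bar X_k^2+\bar X_{k+1}^2+\bar Y_k^2)$, $\mathbf E\bar Y_k^2\le32K_k$ and $L\le\eta^{-1}\ln T$. ∎

On smooth instances we can compute the leading term of each $\ell_k$.

**Lemma 11.** *On a smooth episodic instance, Algorithms 1 and 2 satisfy*
$$\mathbf E\Gamma\le\frac{\sigma^2}{2\lambda(1-\eta)}\sum_{k<L}\frac{K_k-K_{k+1}+W(K_k)-W(K_{k+1})}{K_k}+C\Big(1+\frac\tau n\Big).$$

*Proof.* We first localize the multipliers, then expand $\ell_k$ to second order, and finally take expectations.

*Step 1: localization.* Define $\omega_k>0$ by
$$\omega_k^2=\frac1{K_k}+\frac1n\min\Big\{\frac\tau{K_k},\sqrt{\frac\tau{K_k}}\Big\}.$$
Lemma 7 and (2) give $\|A_k\|_6\le CK_k\omega_k$. We also have
$$K_k\omega_k^{9/4}\le C\Big(K_k^{-1/8}+\frac\tau n\min\big\{(\tau/K_k)^{1/8},(K_k/\tau)^{7/16}\big\}\Big).$$
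Summing geometric series,
$$\sum_{k\le L}K_k\omega_k^{9/4}\le C(1+\tau/n).\tag{7}$$

For $l\le k$, the definition gives $\omega_l\le\omega_k(K_k/K_l)^{1/4}$. Hence $\|s_k\|_6\le C\omega_k$ and $\sum_{l\le k}\omega_l^3\le C\omega_k^3$.

Apply Lemma 9 with $r_k=\min\{r,\sqrt{\omega_k}\}$. We have $\Pr(s_k>r_k/2)\le C\omega_k^3$. This is Markov's inequality for the sixth moment when $\omega_k\le r^2$, and it is trivial otherwise. A union bound gives $\Pr(\nu\le k)\le\min\{1,C\omega_k^3\}$ for $k<L$. Therefore
$$\Pr(\nu\le k)\le C\omega_k^a\qquad(k<L,\ 0\le a\le3).\tag{8}$$
Taking $a=9/4$ and using (7), we obtain $\mathbf EK_\nu\le C(1+\tau/n)$.

*Step 2: expansion.* Fix $k<L$, and put
$$\Lambda=-R_{k+1}'(\mu^*)\ge\lambda K_{k+1},\qquad\alpha_*=X_k(\mu^*)-Y_k(\mu^*),\qquad\beta_*=X_{k+1}(\mu^*).$$
Always $|\alpha_*|,|\beta_*|\le A_k$. Let $V=\mathrm{osc}_{r_k}X_k+\mathrm{osc}_{r_k}X_{k+1}+\mathrm{osc}_{r_k}Y_k$. By Lemma 7, $\|V\|_2\le CK_k\omega_k^{5/4}$.

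Suppose $k<\nu$. Then $\mu_k$ and $\mu_{k+1}$ are positive and within $r_k/2$ of $\mu^*$. With $\beta_k$ as in the proof of Lemma 8, (3) gives
$$|\alpha_k|,|\beta_k|\le A_k,\qquad|\alpha_k-\alpha_*|+|\beta_k-\beta_*|\le V.$$
Between the two multipliers, $\Psi_{k+1}''\ge\lambda K_{k+1}$ and $|\Psi_{k+1}''-\Lambda|\le MK_{k+1}r_k$. Substituting $y=\Psi_{k+1}'(\mu)$,
$$\ell_k=\int_{\beta_k}^{\alpha_k}\frac{y\,dy}{\Psi_{k+1}''(\mu(y))}\le\frac{\alpha_k^2-\beta_k^2}{2\Lambda}+\frac{Mr_kA_k^2}{\lambda^2K_{k+1}}.$$
Consequently, on every outcome,
$$\mathbf 1\{k<\nu\}\ell_k\le\frac{\alpha_*^2-\beta_*^2}{2\Lambda}+\frac C{K_k}\Big(A_kV+r_kA_k^2+A_k^2\mathbf 1\{\nu\le k\}\Big).\tag{9}$$

*Step 3: expectations.* Each term in the parentheses of (9) has expectation at most $CK_k^2\omega_k^{9/4}$. For the first, use Cauchy–Schwarz. For the second, use $r_k\le\sqrt r\,\omega_k^{1/4}$. For the third, use Cauchy–Schwarz and (8) with $a=1/2$.

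The variables $X_k(\mu^*)$, $X_{k+1}(\mu^*)$ and $Y_k(\mu^*)$ are centered, and the last is independent of the samples. Let $\sigma_e^2\le\sigma^2$ be the variance of $z(\mu^*)$ in episode $e$. Then
$$\begin{aligned}\mathbf E[\alpha_*^2-\beta_*^2]&=\mathrm{Var}\,Y_k(\mu^*)+\sum_e\frac{\sigma_e^2}n\big(a_e(K_k)^2-a_e(K_{k+1})^2\big)\\&\le\sigma^2\big(K_k-K_{k+1}+W(K_k)-W(K_{k+1})\big).\end{aligned}$$
Since $K_{k+1}\ge(1-\eta)K_k-1$, (1) gives
$$\frac\lambda\Lambda\le\frac1{K_{k+1}}\le\frac1{(1-\eta)K_k}+\frac6{K_k^2}.$$
The last term contributes at most $C\omega_k^2$ to the expectation of (9). This is at most $CK_k\omega_k^{9/4}$, because $\omega_k\ge K_k^{-1/2}$. Summing (9) over $k<L$ and applying (7) and Lemma 9 completes the proof. ∎

**Putting Everything Together.** It remains to evaluate the sums in Lemmas 10 and 11.

**Theorem 12 (Main Theorem).** *Run Algorithms 1 and 2 in the episodic setting, with any $n\ge1$ and $\eta\in(0,\frac12]$.*

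1. *On every curved instance,*
$$\mathrm{Reg}\le C\Big(\ln(2T)+\frac{T\ln(2E)}{nE}\Big).$$
*Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$ over the samples, the $(1-\epsilon)$-regret is at most $C\ln(2T)$ for*
$$\epsilon=\frac{C\ln(2E)\ln(3/\delta)}{nE}.$$

2. *On every smooth instance,*
$$\mathrm{Reg}\le\frac{\sigma^2}{2\lambda(1-\eta)}\Big(\ln T+\frac{T\ln E}{nE}\Big)+C\Big(1+\frac T{nE}\Big).$$

*Proof.* At most $1+\eta^{-1}\ln E$ indices have $K_k\ge\tau$, and the other $K_k$ sum to at most $\tau/\eta$. For $q\ge1$, Minkowski's inequality, Lemma 7 and (2) therefore give
$$\Big\|\sum_{k\le L}\frac{\bar X_k^2}{K_k}\Big\|_q\le\frac{32q}n\sum_{k\le L}\min(K_k,\tau)\le Cq\,\frac\tau n\ln(2E).$$
With $q=1$, Lemma 10 gives the first regret bound. With $q=\ln(3/\delta)$, Markov's inequality for the $q$-th moment shows that, with probability at least $1-\delta$,
$$\Gamma\le C\Big(\ln(2T)+\frac\tau n\ln(2E)\ln(3/\delta)\Big).$$
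For $\epsilon\le1$, the $(1-\epsilon)$-regret is at most $\Gamma-\epsilon\Psi(\mu^*)$, and for $\epsilon>1$ it is nonpositive. Part 1 follows because
$$\Psi(\mu^*)\ge\int_{\mu^*}^{\mu^*+r}R_0(\mu)\,d\mu\ge\lambda r^2T/2.$$

For part 2, first note that $\sum_{k<L}(K_k-K_{k+1})/K_k\le\int_1^TdK/K=\ln T$. Next, extend each $a_e$, and with it $W$, to real $K$ by linear interpolation of $a_e$. On $[0,\tau]$ we have $W(K)=K^2/n$, and on each interval $[i\tau,(i+1)\tau]$ the function $W$ increases by $\tau^2/n$. Hence
$$\sum_{k<L}\frac{W(K_k)-W(K_{k+1})}{K_k}\le\int_0^T\frac{dW(K)}K\le\frac\tau n\Big(2+\sum_{i=1}^{E-1}\frac1i\Big)\le\frac\tau n(3+\ln E).$$
Substitute both bounds into Lemma 11. ∎

Since $T\ge E$, we have $1+\frac\tau n\le(\ln T+\frac\tau n\ln E)/\ln E$. Both $\eta$ and $\zeta$ can be taken arbitrarily small. So for the parameters in Theorem 4 and even $T$, the minimax regret over smooth instances is
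$$(1+o(1))\,\frac{\sigma^2}{2\lambda}\Big(\ln T+\frac{T\ln E}{nE}\Big)\qquad\text{as }E\to\infty,$$
uniformly in $n$ and $\tau$. For bounded $E\ge2$ we determine the order of the regret, but not the constant in front of $T/n$.

## 5 Arbitrarily Moving Distributions

We now let every round have its own distribution. As in the slow-moving model of [1], the learner may request a sample from any $Q_t$. The guarantee in [1] has an error that grows with the speed of change and does not vanish with more samples. We remove that error by sampling at random times. Sampling more densely near the end also removes the factor $\ln E$.

> **Algorithm 3: Pacing with $N$ Samples**
>
> 1. For $j=1,\dots,N$, let $I_j=\big(T(j-1)^2/N^2,\ Tj^2/N^2\big]$. Independently for each $j$, draw $x_j$ uniformly from $I_j$, and request a sample $(\tilde v_j,\tilde p_j)$ from round $T+1-\lceil x_j\rceil$.
> 2. Let $a_{jk}$ be the length of $I_j\cap(0,K_k]$, and set $\widehat R_k(\mu)=\sum_ja_{jk}\,z(\mu;\tilde v_j,\tilde p_j)$.
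> 3. Run Algorithm 2.

**Theorem 13.** *On every curved instance, Algorithm 3 has $\mathrm{Reg}\le C(\ln(2T)+T/N)$. For the parameters in Theorem 4 and even $T$, every strategy that requests $N$ samples, even adaptively, has worst-case regret at least $c(\ln T+T/N)-C$.*

*Proof.* A nonempty set $I_j\cap(0,K_k]$ has the form $(x^2,y^2]$, with $0\le x<y\le\sqrt{K_k}$ and $y-x\le\sqrt T/N$. Thus $a_{jk}\le2\sqrt{K_kT}/N$. Since $\sum_ja_{jk}=K_k$,
$$W_k:=\sum_ja_{jk}^2\le2K_k\sqrt{K_kT}/N.$$

Write $R_k=\int_0^{K_k}G_{T+1-\lceil x\rceil}\,dx$. Each $I_j\subseteq(0,K_k]$ gives an unbiased estimate of its part of this integral. At most one other $I_j$ meets $(0,K_k]$, and its bias is at most $a_{jk}\le\sqrt{W_k}$. Lemma 5 now gives $\|\bar X_k\|_2\le7\sqrt{W_k}$. By (1), $\sum_kW_k/K_k\le CT/N$, so Lemma 10 proves the upper bound.

On an instance with two episodes, $N$ samples from each episode suffice to answer any $N$ requests. The lower bound is therefore Theorem 4(a) with $E=2$ and $n=N$. ∎

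The uneven placement is necessary. With one sample from each of $N$ equal intervals, Theorem 4(a) with $E=N$ and $n=1$ forces regret of order $T\ln N/N$.

## A Proof of the Lower Bound

We prove Theorem 4 by bounding the average regret over a random smooth instance.

**The instances.** Fix $\gamma\in(0,\frac18]$. Choose a smooth function $\psi:[0,1]\to[-1,1]$ that is odd about $\frac12$, nonnegative on $[\frac12,1]$, zero on $[\frac12,\frac12+\gamma]$, and one on $[\frac12+2\gamma,1]$. Put $\chi=\int_{1/2}^1\psi\in[\frac12-2\gamma,\frac12]$.

For a small $b\in(0,\gamma]$, let every price be $p=2\sigma$, and let $\kappa=(1-b)p^2/\lambda$. The values are $v_t=p+\kappa y_t\le1$, where $y_t$ has density $1+\theta_t\psi$ on $[0,1]$ and $|\theta_t|\le b$. The budget buys exactly $T/2$ impressions.

Let $\bar\theta$ be the average of the $\theta_t$, and put $y^*=\frac12+\chi\bar\theta$. Since $\psi$ vanishes between $\frac12$ and $y^*$,
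$$q_t:=\Pr(y_t\ge y^*)=\tfrac12+\chi(\theta_t-\bar\theta),\qquad|q_t-\tfrac12|\le b,\qquad\sum_tq_t=T/2.$$
We have $G_t(\mu)=p\Pr(y_t\ge\mu p/\kappa)$, so $\mu^*=\kappa y^*/p$. Because $r\le\kappa/(4p)$, the interval $[\mu^*-r,\mu^*+r]$ lies inside $(0,\kappa/p)$. On it,
$$\lambda\le-G_t'\le2\lambda,\qquad|G_t''|\le b\,p^3\kappa^{-2}\sup|\psi'|.$$
Fix $b$ small enough that the last bound is at most $M$. As $\mathrm{Var}\,z_t(\mu^*)\le p^2/4=\sigma^2$, all these instances are smooth.

For an integer $d\ge1$, form $g=\lfloor E/d\rfloor$ groups of $d$ consecutive episodes, numbered $1,\dots,g$ from the end of the campaign. Give each group one parameter, drawn independently from the prior in Lemma 6. Set $\theta_t=0$ in any initial episodes left over.

**Step 1: the benchmark is close to the dual.** Fix $\theta$ and let $S(y)=\#\{t:y_t>y\}$. Then
$$\mathrm{OPT}=\kappa\int_0^1\min\{\tfrac T2,S(y)\}\,dy,\qquad\Psi(\mu^*)=\kappa\int_0^1\min\{\tfrac T2,\mathbf ES(y)\}\,dy.$$
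We have $|\mathbf ES(y)-\frac T2|\ge h(y):=\frac T2|y-y^*|$. By Hoeffding's inequality, the expected difference between the two integrands is at most
$$\mathbf E\big(|S(y)-\mathbf ES(y)|-h(y)\big)^+\le\int_{h(y)}^\infty2e^{-2s^2/T}ds.$$
Integrating over $y$,
$$\Psi(\mu^*)-\mathbf E[\mathrm{OPT}]\le\frac{4\kappa}T\int_0^\infty2se^{-2s^2/T}ds=2\kappa.\tag{10}$$

**Step 2: deviations have quadratic cost.** We may assume that the strategy wins exactly $T/2$ auctions. Indeed, once it can afford all remaining impressions, buying them all can only increase its utility.

Let $x_t$ indicate a win in round $t$. Let $\mathcal H_t$ consist of the samples, the strategy's random seed, and $y_1,\dots,y_{t-1}$. Put
$$\bar x_t=\Pr(x_t=1\mid\mathcal H_t,\theta),\qquad u_t=\bar x_t-q_t.$$
Note that $\bar x_t$ depends only on $\mathcal H_t$ and $\theta_t$. From now on, expectations include $\theta$.

Since $\sum_tx_t=T/2$,
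$$\mathbf E[\Psi(\mu^*)-\mathrm{ALG}]=\kappa\sum_t\mathbf E\Big[|y_t-y^*|\,\big|x_t-\mathbf 1\{y_t\ge y^*\}\big|\Big]\ge\frac\kappa{2(1+b)}\sum_t\mathbf Eu_t^2.\tag{11}$$
For the inequality, condition on $(\mathcal H_t,\theta)$. On one side of $y^*$, the two indicators disagree on a set of probability at least $|u_t|$. The density is at most $1+b$, so this set contributes at least $u_t^2/(2(1+b))$.

**Step 3: an identity for the deviations.** Let $k=T-t+1$, let $c_t=T/2-\sum_{s<t}x_s$, and define the surplus per round
$$w_t=\frac1k\Big(c_t-\sum_{s\ge t}q_s\Big).$$
Then $w_1=0$. Also $w_T=u_T$, because $x_T=c_T$. For $t<T$ we have $(k-1)w_{t+1}=kw_t-u_t-(x_t-\bar x_t)$. Squaring and taking conditional expectations gives
$$u_t^2+(k-1)\mathbf E[w_{t+1}^2\mid\mathcal H_t,\theta]-kw_t^2=\frac{k(u_t-w_t)^2+\bar x_t(1-\bar x_t)}{k-1}.$$
Taking expectations and summing over $t<T$,
$$\sum_{t\le T}\mathbf Eu_t^2\ge\sum_{t<T}\mathbf E(u_t-w_t)^2+\sum_{t<T}\frac{\mathbf E[\bar x_t(1-\bar x_t)]}{T-t}.$$
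In the last sum, keep only the terms with $T-t\ge1/\gamma$, and use $\bar x_t(1-\bar x_t)\ge\frac14-2b^2-2u_t^2$. This yields
$$(1+2\gamma)\sum_t\mathbf Eu_t^2\ge\sum_{t<T}\mathbf E(u_t-w_t)^2+\big(\tfrac14-2b^2\big)\ln T-C.\tag{12}$$

**Step 4: the cost of not knowing the future.** From the formula for $q_t$,
$$u_t-w_t=\bar x_t-\frac{c_t}k-\chi\theta_t+\frac\chi k\sum_{s\ge t}\theta_s.$$
Let $t$ lie in group $i$, so that $k\le id\tau$. Condition on $\mathcal H_t$ and on the parameters of groups $i,\dots,g$. The only unknowns in the display are then the parameters of the $i-1$ later groups, each with coefficient $\chi d\tau/k\ge\chi/i$.

These parameters are conditionally independent, and each has been observed only through its own $nd$ samples. One sample has Fisher information $\int\psi^2/(1+\theta\psi)\le1/(1-b)$. By Lemma 6,
$$\mathbf E(u_t-w_t)^2\ge\frac{i-1}{i^2}\cdot\frac{\chi^2}{nd/(1-b)+\pi^2/b^2}.$$
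Each group has $d\tau$ rounds. Combining this with (10)–(12), the average regret is at least
$$\frac\kappa{2(1+b)(1+2\gamma)}\left[\big(\tfrac14-2b^2\big)\ln T+\frac{\chi^2d\tau}{nd/(1-b)+\pi^2/b^2}\sum_{i=1}^g\frac{i-1}{i^2}\right]-C.\tag{13}$$

**Step 5: choice of parameters.** For part (a), take $\gamma=\frac18$ and $d=1$. Then $\chi\ge\frac14$, and
$$\sum_{i=1}^E\frac{i-1}{i^2}\ge\frac14\sum_{i=1}^{E-1}\frac1i\ge\frac14\ln E.$$
Since $n\ge1$, (13) gives (a).

For part (b), take $d=\lceil\pi^2/b^3\rceil$, so that $\pi^2/b^2\le bnd$. The sum in (13) is at least $\ln(g+1)-2\ge\ln E-\ln d-2$. Since $b\le\gamma$, $\chi\ge\frac12-2\gamma$ and $\kappa=4(1-b)\sigma^2/\lambda$, expression (13) is at least
$$(1-O(\gamma))\frac{\sigma^2}{2\lambda}\Big(\ln T+\frac\tau n\ln E\Big)-C\Big(1+\frac\tau n\Big),$$
where the constant in $O(\gamma)$ is absolute. Choosing $\gamma$ small enough in terms of $\zeta$ proves (b). ∎
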